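# Honest Dreaming for World Models: When Dirichlet Doubt Covers the Sampling Error of Every Question

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model can attach a Dirichlet opinion to each categorical transition and use its spread to doubt what it imagines. We determine when that spread accounts for the randomness of the data. Suppose each context has a fixed number of independent observations in $K$ classes, and each opinion is the posterior under a symmetric prior of weight $W$. A *question* is any bounded function of a sampled world, for instance the output of a network trained on it. We prove that the posterior soft minimum of every question, less a term depending only on its temperature and the confidence level, bounds from below the answer averaged over repeated experiments. This holds at every sample size, with no smoothness assumption and no dimension term. It follows from a new inequality: posterior sampling turns the Rényi-$\frac12$ divergence between the true law of the data and any other law into a bound on Kullback–Leibler divergence, with sharp constant one. These statements hold **if and only if $W\ge K$**. Below that threshold, even posterior variance can understate sampling variance. For the return of a fixed policy, multiplicative trust removes the remaining upward bias, which gives a certificate for the true value. In a fixed finite model with positive transition probabilities, this certificate is asymptotically optimal among those satisfying the same exponential inequality.

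## 1 Introduction

An agent with a world model consults it about many things: the return of a policy, the chance of a fall, the best plan, the regret of a course already chosen. Each answer depends on the experience the agent happened to collect. With other data the answer would have been different, and a model that reports its uncertainty should report that difference.

Wen et al. (2026) give each categorical transition a Dirichlet opinion. They call the prior's share of it *doubt*, and multiply the complements along a rollout into *trust*. Their error formula (App. C.5) is an expectation under the model's own opinion, and they leave to experiment whether that opinion is right about the world. We study this question in their count-based idealisation (App. C.2).

Two obstacles stand in the way. **(i) The questions are irregular.** Planning takes maxima, an alarm is an indicator, and a trained network is an opaque function of its labels. Arguments that linearise the question do not apply. **(ii) The model is large.** It has many contexts, each with few observations. Bernstein–von Mises theorems are asymptotic, and they can fail in infinite dimension (Freedman, 1999). Bounding all contexts simultaneously pays for every one of them.

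We avoid both by proving an inequality about the posterior itself, before any question is asked. A Dirichlet posterior is a weighted law of the squared moduli of a random complex vector. In this representation, a reweighting of the data becomes a polynomial, and Jensen's formula limits how small that polynomial can be. We use the result in three stages. **(1) Doubting from experience:** the spread of the opinion covers the sampling error of any question. **(2) Trusting through imagination:** for returns, the trust product covers the bias. **(3) Deciding:** together they certify a policy against all its competitors.

We make three contributions.

- **(i)** We prove the inequality for arbitrary questions at fixed sample sizes, and show that one pseudo-count per class is necessary and sufficient (Theorem 1).
- **(ii)** We derive certificates for the true value of a fixed policy. They allow factored latents, history-dependent policies and repeated use of a context (Theorem 2), and also well-specified linear heads trained separately for each draw (Corollary 2).
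- **(iii)** We show that the constant in the inequality is sharp, and that the certificate of Theorem 2 is asymptotically optimal in its class (Theorem 3).

## 2 Preliminaries and Related Work

**World models.** There is a finite set of *contexts* $j$, such as a state–action pair together with the index of a latent variable. Each has $K\ge2$ outcomes. A *world* $\omega=(\omega_j)$ assigns a distribution to each context, and $p$ is the true world. The counts $N_j\sim\mathrm{Mult}(n_j,p_j)$ are independent, with $n_j\ge0$ fixed in advance. This covers a simulator. It also covers independent logged transitions, after conditioning on their inputs. We write $P$ for the law of $N=(N_j)$.

**Subjective Logic.** With prior weight $W$ and $w=W/K$, the opinions, doubts and trusts are (Jøsang, 2016; Wen et al., 2026, without their floor on the doubt)

$$
\omega_j\mid N\sim\mathrm{Dir}(N_j+w\mathbf 1)\ \text{ independently},\qquad u_j=\frac{W}{W+n_j},\qquad \tau_j=1-u_j. \tag{1}
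$$

A draw $\omega$ is a *dream*. Unmarked expectations are over both $N\sim P$ and $\omega$. The marginal law of $\omega$ is $\bar P$. If the counts have some other law $Q$ with the same totals $n_j$, the law of the dream is $\bar Q$. The Rényi-$\frac12$ divergence is

$$
D_{1/2}(P\Vert Q)=-2\log\sum_N\sqrt{P(N)Q(N)}.
$$

A *question* is a bounded measurable function $U$ of $\omega$, and possibly of an independent random seed. It sees the outcomes in the data only through $\omega$. For $z>0$, its *soft minimum* is the following function of the data:

$$
L_z[U]=-\frac1z\log\mathbb E\big[e^{-zU(\omega)}\mid N\big]. \tag{2}
$$

For small $z$ this is approximately the posterior mean minus $z/2$ times the posterior variance.

**Guarantees for uncertainty.** Bengs et al. (2022) and Jürgens et al. (2024) show that common evidential losses do not learn faithful uncertainty. Our question comes one step earlier: whether the exact posterior is faithful. Guarantees for Dirichlet resampling (Rubin, 1981) are usually asymptotic and require regular functionals (Lo, 1987). Gaffke's (2005) finite-sample test, whose validity was proved by Vlassis and Thomas (2026), concerns a mean. Arlot et al. (2010) treat convex functions of a sample mean. Soloff et al. (2024) prove stability for arbitrary bagged algorithms, which is a different property from a data-dependent error bound. The e-posterior of Grünwald (2023) obtains frequentist validity by replacing the posterior with another object.

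In policy evaluation, model-based bootstrap intervals are justified asymptotically (Kostrikov and Nachum, 2020; Wang et al., 2026). Yin and Wang (2020) attain the Cramér–Rao bound in mean squared error. Kueffner et al. (2026) build confidence sets for transition rows. These are valid at stopping times, which ours are not, but their radii grow with the number of outcomes.

**Reverse hypercontractivity.** The closest mathematical result is Borell's (1982). At exponents $(0,-1)$ and correlation $1/\sqrt2$, it is the analogue of Theorem 1(iii) for a Gaussian mean with known variance and a flat prior. Mossel et al. (2013) extend reverse hypercontractivity to discrete spaces, with noise that resamples from the true distribution. A learner cannot generate that noise. We know of no earlier version for the multinomial posterior. Our tools are classical: the coherent-state representation of polynomials (Berezin, 1975), and Jensen's formula as it is used in Szegő's extremal problem.

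## 3 Method

### 3.1 Doubting from experience

**Covering every question.** Our main result identifies the prior weight at which the opinion becomes reliable.

> **Theorem 1 (One pseudo-count per class).** Fix $K\ge2$ and $W>0$. The following are equivalent. Each of (ii)–(iv) is asserted for every finite set of contexts, all fixed sample sizes and every true world.
>
> (i) $W\ge K$.
>
> (ii) For every law $Q$ of the counts,
> $$\mathrm{KL}(\bar P\,\Vert\,\bar Q)\le D_{1/2}(P\Vert Q). \tag{3}$$
>
> (iii) For every question $U$ and every $z>0$,
> $$\mathbb E\exp\big(z\,(L_z[U]-\mathbb EU)\big)\le1. \tag{4}$$
>
> (iv) For every question $U$,
> $$\mathrm{Var}\big(\mathbb E[U\mid N]\big)\le\mathbb E\,\mathrm{Var}(U\mid N). \tag{5}$$

The proof is in App. A. Part (iv) says that the variance the model reports is, on average, at least the variance of its answer across data sets. Part (iii) extends this to the tails. The penalty is computed from the one data set at hand, and the theorem contains no bound on the range or sensitivity of $U$.

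Part (ii) explains both. Let $Q$ be $P$ conditioned on any event of probability $\beta$, such as a run of misleading luck. Then (3) reads

$$
\mathrm{KL}(\bar P\Vert\bar Q)\le\log(1/\beta). \tag{6}
$$

Conditioning can trivially raise the probability of a set of dreams by at most $1/\beta$. Eq. (6) controls the opposite direction: luck cannot erase the dreams that typical data would have produced. Ordinary data processing gives nothing here, since $\mathrm{KL}(P\Vert Q)=\infty$ whenever $\beta<1$.

> **Corollary 1.** Let $W\ge K$, and let $U$ be any question.
>
> (i) For fixed $z>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
> $$\mathbb EU\ \ge\ L_z[U]-\frac{\log(1/\delta)}z.$$
>
> (ii) If a set $A$ of dreams has $\bar P(A)\ge q$, and $0<\alpha<q<1$, then
> $$\Pr\big(\Pr(A\mid N)\le\alpha\big)\le\Big(\frac\alpha q\Big)^{q}\Big(\frac{1-\alpha}{1-q}\Big)^{1-q}.$$
>
> (iii) Draw $m$ independent dreams from the same posterior. The probability that all $m$ answers exceed a given median of $U$ under $\bar P$ is at most $2/\sqrt{m+1}$.

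Applying these to $-U$ gives the bounds on the other side.

**Sharing parameters.** Treat every labelled input as a context with $n_j=1$, and draw a soft label $\omega_j$ from (1). Train any network on these labels with any optimiser, plan in it, and report a bounded score. The whole procedure is a question, so Theorem 1 and Corollary 1 apply to it, with no term for the capacity of the network.

The target of the guarantee is the procedure's own average answer $\mathbb EU$, or its median. It cannot be $U(p)$ in general, because changing $U$ at the single point $p$ changes nothing the posterior can see. This is the phenomenon of false confidence (Balch et al., 2019). Theorem 1 controls sampling error, and the bias $\mathbb EU-U(p)$ needs a separate argument.

**Example.** All four bases of Wen et al. use $w=1/16$. Take one observation from $p=(\frac12,\frac12,0,\dots,0)$, and ask $U=\mathbf 1\{\omega(1)>\omega(2)\}$. At $w=1/16$ the answer varies across data sets with variance above $0.21$, while the reported variance is below $0.04$. At $w=1$ the two are $1/16$ and $3/16$ (App. A.3). This concerns the count-based opinion, and is not a claim about their trained networks.

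### 3.2 Trusting through imagination

**Removing the bias of a return.** A *rollout* makes $H$ categorical draws. Before draw $t$, a context $j_t$ is selected from the transcript so far, by a possibly randomised rule that does not depend on the world. This rule contains the policy $\pi$, whose finitely many actions are part of the transcript. The outcome is then drawn from $\omega_{j_t}$. The return $R\in[0,1]$ is any function of the transcript. Contexts may recur, and one environment step may consist of several draws.

Write $\mathbb E^\pi_\omega$ for expectation over rollouts in the world $\omega$, and $V^\pi(\omega)=\mathbb E^\pi_\omega R$. The trust carried through $t$ draws is $C_t=\prod_{i\le t}\tau_{j_i}$, with $C_0=1$. We score a dream by its return, less twice the trust it has lost:

$$
U_\pi(\omega)=\mathbb E^\pi_\omega\big[R-2(1-C_H)\big]. \tag{7}
$$

> **Theorem 2 (Trust covers the bias).** Let $W\ge K$, and fix the policy $\pi$ and $z>0$ before seeing the outcomes. Then $\mathbb EU_\pi\le V^\pi(p)$, and
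> $$\mathbb E\exp\big(z\,(L_z[U_\pi]-V^\pi(p))\big)\le1. \tag{8}$$
> In particular, $V^\pi(p)\ge L_z[U_\pi]-\log(1/\delta)/z$ with probability at least $1-\delta$.

The proof is in App. B. The two parts of the opinion have separate jobs. The trust product pays for bias, at a cost of order $1/n_j$ per draw. The spread of the dreams pays for sampling error.

**Removing the bias of a shared head.** For linear heads the bias vanishes without any penalty.

> **Corollary 2.** Let $W\ge K$. Suppose draw $t$ has the true law $x\mapsto\langle\phi_t,\theta_{t,x}\rangle$, where $\phi_t\in\mathbb R^d$ is a known function of the transcript. Suppose each $t$ has its own independent labels, at fixed inputs whose features span $\mathbb R^d$. Treat each input as a context with $n_j=1$, and fit head $t$ by least squares to the targets $(1+W)\omega_j-w\mathbf 1$. Let $U$ be the value of a fixed policy computed from the fitted heads, without clipping their predictions. Then $\mathbb EU$ is the true value, so Corollary 1(i) certifies it.

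### 3.3 Deciding with a certificate

Theorem 1 permits a maximum inside the question. We can therefore compare a policy with all others at once. Let $\Pi$ be any nonempty class of policies, and define

$$
G_\pi(\omega)=U_\pi(\omega)-\sup_{\pi'\in\Pi}\mathbb E^{\pi'}_\omega\big[R+2(1-C_H)\big].
$$

> **Corollary 3.** Let $W\ge K$, and fix $\pi$, $\Pi$ and $z>0$. With probability at least $1-\delta$,
> $$\sup_{\pi'\in\Pi}V^{\pi'}(p)-V^\pi(p)\ \le\ -L_z[G_\pi]+\frac{\log(1/\delta)}z.$$

There is no union bound over $\Pi$. The policy $\pi$ and the parameter $z$ may be learned from a separate sample. Choosing them from $M$ fixed candidates on the same sample replaces $\delta$ by $\delta/M$.

## 4 Tightness

Validity alone could be obtained by doubting everything. We now show that, to first order, nothing is wasted.

Fix the contexts, the rollout, $W\ge K$, and a world $p$ with positive entries. Let $n_j/n\to\mu_j>0$. The value $V=V^\pi$ is a polynomial in the world. Let $g_j\in\mathbb R^K$ be its gradient in row $j$ at $p$. The Cramér–Rao variance is

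$$
\sigma^2=\sum_j\frac{\mathrm{Var}_{x\sim p_j}\,g_j(x)}{\mu_j}.
$$

> **Theorem 3 (The constants are exact).** In this setting, suppose $\sigma>0$, and let $z=\zeta\sqrt n$ with $\zeta>0$ fixed.
>
> (i) $\sqrt n\,(L_z[U_\pi]-V(p))$ converges to $\mathcal N(-\zeta\sigma^2/2,\sigma^2)$ in distribution, and its mean converges to $-\zeta\sigma^2/2$.
>
> (ii) Every statistic $L'$ of the counts that satisfies (8) in every world, in place of $L_z[U_\pi]$, has
> $$\liminf_{n\to\infty}\sqrt n\;\mathbb E[V(p)-L']\ge\zeta\sigma^2/2.$$
>
> (iii) The right side of (3) cannot be multiplied by any constant smaller than one.

The proof is in App. C. With $\zeta=\sqrt{2\log(1/\delta)}/\sigma$, the certificate of Theorem 2 lies on average $(1+o(1))\,\sigma\sqrt{2\log(1/\delta)/n}$ below the truth. The usual normal approximation has margin $\Phi^{-1}(1-\delta)\,\sigma/\sqrt n$ and no finite-sample guarantee. The ratio of the two margins tends to one as $\delta\to0$. A poor choice of $\zeta$ widens the bound but leaves it valid.

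## 5 Conclusion

At fixed sample sizes, a count-based Dirichlet opinion covers the sampling error of every question exactly when each class has at least one pseudo-count. For returns, multiplicative trust accounts for the bias, and the resulting certificate is first-order optimal in its class.

Three matters remain open. We do not treat sample sizes that depend on the outcomes, or evidence predicted by a network in place of counts. For a nonlinear learner we control sampling error but not bias. Finally, the soft minimum is an exact integral whose computational cost we have not bounded; our guarantee for a finite ensemble, Corollary 1(iii), concerns the median.

## Appendix A. Why the threshold is one pseudo-count

**Notation.** For an array $y$, write $y^N=\prod_{j,x}y_j(x)^{N_j(x)}$, with $0^0=1$. The digamma function is $\psi$. We use the Donsker–Varadhan formula

$$
\mathrm{KL}(\nu\Vert\nu')=\sup_h\Big\{\int\log h\,d\nu-\log\int h\,d\nu'\Big\}, \tag{9}
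$$

where $h$ ranges over measurable functions bounded between two positive constants.

### A.1 Reweighting the data gives a polynomial

> **Lemma 1.** Let $W\ge K$. Let $f\ge0$ be a function of the counts, and let $h$ be a measurable function of the dream, bounded between two positive constants. Then
> $$\mathbb E\big[f(N)^2h(\omega)\big]\ \ge\ \big(\mathbb Ef(N)\big)^2\exp\big(\mathbb E\log h(\omega)\big). \tag{10}$$

*Proof.* *Idea.* The left side is a weighted squared norm of a polynomial. At the square root of the true world, this polynomial equals $\mathbb Ef$. Jensen's formula compares the two.

We may assume $\mathbb Ef>0$. First let $W=K$.

*Step 1: lift to the sphere.* Let the $\xi_j$ be independent and uniform on the unit sphere of $\mathbb C^K$, with joint law $\Lambda$. Write $|\xi|^2$ for the array $(|\xi_j(x)|^2)$. Its rows are independent and uniform on the simplex. The phases of the coordinates are independent, uniform, and independent of the moduli. Put

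$$
M(N)=\prod_j\frac{n_j!}{\prod_xN_j(x)!},\qquad D=\prod_j\binom{n_j+K-1}{n_j}.
$$

Then $P(N)=M(N)p^N$. The posterior has density $D\,M(N)\,\omega^N$ with respect to the uniform law on the product of simplices.

Let $b_j=(\sqrt{p_j(x)})_x$, a real unit vector, and define

$$
F(\xi)=\sum_Nf(N)\,M(N)\,b^N\xi^N.
$$

This polynomial is homogeneous of degree $n_j$ in $\xi_j$, and $F(b)=\mathbb Ef$. Averaging over the phases removes all cross terms of $|F|^2$, so

$$
D\int|F|^2\,h(|\xi|^2)\,d\Lambda=\sum_Nf(N)^2P(N)\,\mathbb E[h\mid N]=\mathbb E[f^2h]. \tag{11}
$$

*Step 2: identify the law of the dream.* When $f\equiv1$, the multinomial theorem shows that the polynomial is

$$
F_1(\xi)=\prod_jc_j^{\,n_j},\qquad c_j=\sum_xb_j(x)\xi_j(x).
$$

By (11) with $f\equiv1$, the measure $d\nu=D|F_1|^2d\Lambda$ is a probability, and $|\xi|^2$ has law $\bar P$ under $\nu$. Almost surely every $c_j$ is nonzero. Concavity of the logarithm now gives

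$$
\log\mathbb E[f^2h]=\log\int\Big|\frac F{F_1}\Big|^2h\,d\nu\ \ge\ \int\log\Big|\frac F{F_1}\Big|^2d\nu+\mathbb E\log h(\omega). \tag{12}
$$

The positive part of the last integrand is integrable, because $\int|F/F_1|^2d\nu=\mathbb Ef^2<\infty$.

*Step 3: rotate about the truth.* Decompose $\xi_j=c_jb_j+\eta_j$, with $\eta_j$ orthogonal to $b_j$. Let $v_j=\eta_j/c_j$. Homogeneity gives

$$
F(\xi)/F_1(\xi)=F(b+v).
$$

Replacing every $\eta_j$ by $e^{i\theta}\eta_j$ is a unitary map on each sphere. It fixes every $c_j$, so it preserves $\nu$, and it sends $v$ to $e^{i\theta}v$.

For fixed $v$, the function $t\mapsto F(b+tv)$ is a polynomial in one complex variable, nonzero at $t=0$. Jensen's formula gives

$$
\frac1{2\pi}\int_0^{2\pi}\log|F(b+e^{i\theta}v)|\,d\theta\ \ge\ \log|F(b)|.
$$

Integrate this against $\nu$ and use its invariance. We obtain $\int\log|F/F_1|^2d\nu\ge2\log\mathbb Ef$. With (12), this proves (10) for $W=K$.

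*Step 4: larger prior weight.* Let $W>K$. Generate the Dirichlet from independent Gamma variables, and split each shape as $N_j(x)+w=(N_j(x)+1)+(w-1)$. This gives

$$
\omega_j=B_j\omega'_j+(1-B_j)\omega''_j,
$$

where, given $N$, the variables

$$
\omega'_j\sim\mathrm{Dir}(N_j+\mathbf 1),\qquad B_j\sim\mathrm{Beta}(n_j+K,\,W-K),\qquad\omega''_j\sim\mathrm{Dir}((w-1)\mathbf 1)
$$

are independent. The law of $(B,\omega'')$ does not depend on $N$, since the $n_j$ are fixed.

Let $\tilde h(\omega')$ be the average of $h(\omega)$ over $(B,\omega'')$. Then $\mathbb E[f^2h]=\mathbb E[f^2\tilde h]$, and $\mathbb E\log\tilde h\ge\mathbb E\log h$ by concavity. Apply the case $W=K$ to $\tilde h$. ∎

**In words.** The number of contexts never enters, because a single rotation acts on all of them at once.

### A.2 The four statements are equivalent

*Proof of Theorem 1.*

*(i) implies (ii).* Take $f=\sqrt{Q/P}$ on the support of $P$, and zero elsewhere. Dropping the mass of $Q$ outside that support and using Lemma 1,

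$$
\int h\,d\bar Q\ \ge\ \mathbb E[f^2h]\ \ge\ e^{-D_{1/2}(P\Vert Q)}\exp(\mathbb E\log h).
$$

Take logarithms and apply (9).

*(ii) implies (iii).* Adjoining the same independent seed to $\bar P$ and $\bar Q$ leaves their divergence unchanged, so seeds may be included in the dream. Put

$$
h=e^{-zU},\qquad f=\frac1{\mathbb E[h\mid N]}=e^{zL_z[U]},\qquad Q=\frac{f^2P}{\mathbb Ef^2}.
$$

Then $D_{1/2}(P\Vert Q)=\log\big(\mathbb Ef^2/(\mathbb Ef)^2\big)$ and $\int h\,d\bar Q=\mathbb Ef/\mathbb Ef^2$. By (9) and (3),

$$
-z\,\mathbb EU\ \le\ D_{1/2}(P\Vert Q)+\log\int h\,d\bar Q=-\log\mathbb Ef.
$$

This is (4).

*(iii) implies (iv).* Since $U$ is bounded, as $z\downarrow0$,

$$
zL_z[U]=z\,\mathbb E[U\mid N]-\tfrac{z^2}2\mathrm{Var}(U\mid N)+O(z^3).
$$

The left side of (4) is therefore

$$
1+\tfrac{z^2}2\Big(\mathrm{Var}\big(\mathbb E[U\mid N]\big)-\mathbb E\,\mathrm{Var}(U\mid N)\Big)+O(z^3).
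$$

The coefficient of $z^2$ cannot be positive.

*(iv) implies (i).* Suppose $w<1$. Both sides of (5) are continuous in $L^2(\bar P)$, so it suffices to violate (5) with a square-integrable function. Take one context with $n$ samples and $p(1)=\lambda/n$, and let $U=\log\omega(1)$. The moments of a Beta variable give

$$
\mathbb E[U\mid N]=\psi(N(1)+w)-\psi(n+W),\qquad\mathrm{Var}(U\mid N)=\psi'(N(1)+w)-\psi'(n+W).
$$

Let $n\to\infty$ with $\lambda$ fixed. The binomial probabilities are dominated by $\lambda^k/k!$, so (5) would imply

$$
\mathrm{Var}\,\psi(X+w)\le\mathbb E\,\psi'(X+w),\qquad X\sim\mathrm{Poisson}(\lambda). \tag{13}
$$

We show that (13) fails for large $\lambda$. For each $r\ge1$,

$$
\mathbb E\frac1{(X+1)\cdots(X+r)}=\lambda^{-r}\Pr(X\ge r).
$$

Also, uniformly over integers $k\ge0$,

$$
\frac1{k+w}=\frac1{k+1}+\frac{1-w}{(k+1)(k+2)}+O\big((k+1)^{-3}\big).
$$

Hence, as $\lambda\to\infty$,

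$$
\mathbb E\frac1{X+w}=\frac1\lambda+\frac{1-w}{\lambda^2}+O(\lambda^{-3}).
$$

In the same way, $\mathbb E(X+w)^{-2}$ and $\mathbb E[(X+w)(X+w+1)]^{-1}$ both equal $\lambda^{-2}+O(\lambda^{-3})$. Since $\psi'(y)=y^{-1}+\frac12y^{-2}+O(y^{-3})$ on $[w,\infty)$,

$$
\mathbb E\,\psi'(X+w)=\frac1\lambda+\frac{(1-w)+\frac12}{\lambda^2}+O(\lambda^{-3}).
$$

For the variance, let $\Delta$ be the forward difference. Bessel's inequality for the first two Charlier polynomials states that

$$
\mathrm{Var}\,\varphi(X)\ge\lambda\big(\mathbb E\Delta\varphi(X)\big)^2+\tfrac{\lambda^2}2\big(\mathbb E\Delta^2\varphi(X)\big)^2.
$$

For $\varphi(k)=\psi(k+w)$, we have $\Delta\varphi(k)=1/(k+w)$ and $\Delta^2\varphi(k)=-1/((k+w)(k+w+1))$. Thus

$$
\mathrm{Var}\,\psi(X+w)\ge\frac1\lambda+\frac{2(1-w)+\frac12}{\lambda^2}+O(\lambda^{-3}).
$$

The left side of (13) exceeds the right by at least $(1-w)\lambda^{-2}+O(\lambda^{-3})$, which is positive for large $\lambda$. ∎

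### A.3 Events, ensembles and the example

*Proof of Corollary 1.* Part (i) is Markov's inequality applied to (4).

For (ii), let $\beta>0$ be the probability of the event $\{\Pr(A\mid N)\le\alpha\}$, and let $Q$ be $P$ conditioned on it. Then $\bar Q(A)\le\alpha<q\le\bar P(A)$. Data processing, monotonicity of the binary divergence and (6) give

$$
q\log\frac q\alpha+(1-q)\log\frac{1-q}{1-\alpha}\le\log\frac1\beta,
$$

which is the claim.

For (iii), let $A$ be the event that $U$ is at most the median, and put $Y=\Pr(A\mid N)$. Part (ii) with $q=\frac12$ gives $\Pr(Y\le\alpha)\le2\sqrt\alpha$ for $\alpha<\frac12$, and this bound is trivial for larger $\alpha$. With an independent $T\sim\mathrm{Beta}(1,m)$, the required probability is

$$
\mathbb E(1-Y)^m=\Pr(Y<T)\le2\,\mathbb E\sqrt T\le\frac2{\sqrt{m+1}}.\qquad∎
$$

**Example.** In the example of Sec. 3.1, let $\eta$ be the posterior probability that the unobserved class of the two outweighs the observed one. The recurrence for the incomplete Beta function gives

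$$
\eta=\Pr\big(\mathrm{Beta}(1+w,w)<\tfrac12\big)=\frac12-\frac{4^{-w}}{w\,\mathrm B(w,w)}.
$$

The two sides of (5) are $(\frac12-\eta)^2$ and $\eta(1-\eta)$. Log-convexity of $\Gamma$ gives $w\,\mathrm B(w,w)=2\Gamma(1+w)^2/\Gamma(1+2w)\le2$, so $\eta\le(1-4^{-w})/2$. At $w=1/16$ this is below $0.0415$. At $w=1$ the formula gives $\eta=1/4$.

## Appendix B. Why trust covers the bias

### B.1 On average, a dream keeps the trusted share of every real path

> **Lemma 2.** Let $W\ge K$. For every sequence $(j_1,x_1),\dots,(j_t,x_t)$, with repetitions allowed,
> $$\mathbb E\prod_{i\le t}\omega_{j_i}(x_i)\ \ge\ \prod_{i\le t}\tau_{j_i}\,p_{j_i}(x_i).$$

*Proof.* By Jensen's inequality, the left side is at least $\exp\sum_i\mathbb E\log\omega_{j_i}(x_i)$. It therefore suffices to prove $\mathbb E\log\omega_j(x)\ge\log(\tau_jp_j(x))$.

Put $n=n_j$, $r=p_j(x)$ and $X=N_j(x)$. We may assume $n,r>0$. Since $w\ge1$ and $\psi$ is increasing,

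$$
\mathbb E\log\omega_j(x)=\mathbb E\psi(X+w)-\psi(n+W)\ge\mathbb E\psi(X+1)-\psi(n+W).
$$

The identity $\psi(k+1)-\psi(1)=\int_0^1\frac{1-(1-s)^k}s\,ds$ gives

$$
\mathbb E\psi(X+1)-\psi(1)=\int_0^1\frac{1-(1-rs)^n}s\,ds=\sum_{k=1}^n\frac{1-(1-r)^k}k.
$$

Therefore

$$
\mathbb E\psi(X+1)=\psi(n+1)-\sum_{k=1}^n\frac{(1-r)^k}k\ \ge\ \psi(n+1)+\log r.
$$

Finally, $\psi(n+1)>\log n$ and $\psi(n+W)<\log(n+W)$. ∎

### B.2 The lost trust pays for the remainder

*Proof of Theorem 2.* Write $\mathbb E^\ast$ for a rollout in the true world. Write $\bar{\mathbb E}$ for a rollout in a world drawn from $\bar P$.

The probability of a partial transcript is a factor that does not depend on the world, times the probabilities of the outcomes drawn so far. Let $Z\ge0$ be a function of a partial transcript containing exactly $t$ outcomes, possibly followed by the choice of the next context. Lemma 2 gives

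$$
\bar{\mathbb E}Z\ge\mathbb E^\ast[C_tZ]. \tag{14}
$$

Taking $Z=1-R$ and $t=H$,

$$
\bar{\mathbb E}R\le1-\mathbb E^\ast[C_H(1-R)]\le V^\pi(p)+\mathbb E^\ast[1-C_H]. \tag{15}
$$

Next, $1-C_H=\sum_tC_{t-1}u_{j_t}$, and the $t$-th term is determined before outcome $t$ is drawn. Apply (14) to each term, and use $u=1-\tau\ge(1-\tau^2)/2$:

$$
\bar{\mathbb E}[1-C_H]\ \ge\ \sum_t\mathbb E^\ast[C_{t-1}^2u_{j_t}]\ \ge\ \tfrac12\,\mathbb E^\ast[1-C_H^2]\ \ge\ \tfrac12\,\mathbb E^\ast[1-C_H].
$$

With (15), this gives $\mathbb EU_\pi=\bar{\mathbb E}R-2\,\bar{\mathbb E}[1-C_H]\le V^\pi(p)$.

The trusts depend only on the fixed sample sizes, so $U_\pi$ is a question. Theorem 1 gives (8), and Markov's inequality gives the certificate. ∎

*Proof of Corollary 2.* We have $\mathbb E\omega_j=(p_j+w\mathbf 1)/(1+W)$, so each target has mean $p_j$. Least squares with a design of full column rank then makes each fitted head unbiased. Different heads are independent. The computed value is a finite sum of products, each with one linear factor from each head, so its expectation is the true value. It is continuous in $\omega$, hence bounded. ∎

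*Proof of Corollary 3.* Theorem 2 applied to the return $1-R$ shows that, for each $\pi'$,

$$
\mathbb E\,\mathbb E^{\pi'}_\omega[R+2(1-C_H)]\ge V^{\pi'}(p).
$$

The supremum in $G_\pi$ is bounded and lower semicontinuous in $\omega$, so $G_\pi$ is a question. The expectation of a supremum is at least the supremum of the expectations. Hence $\mathbb EG_\pi\le V^\pi(p)-\sup_{\pi'}V^{\pi'}(p)$, and Corollary 1(i) applies. ∎

## Appendix C. Why the constants cannot be improved

*Proof of Theorem 3.*

*(i).* Let $\bar\omega=\mathbb E[\omega\mid N]$, and put

$$
X_n=\sqrt n\,(\bar\omega-p),\qquad Y_n=\sqrt n\,(\omega-\bar\omega),\qquad T_n=\sqrt n\,(U_\pi(\omega)-V(p)).
$$

The function $V$ is a polynomial, and $1-C_H\le H\max_ju_j=O(1/n)$. So, for a constant $c$ independent of $n$,

$$
|T_n-g\cdot(X_n+Y_n)|\le\frac{c\,(1+|X_n|^2+|Y_n|^2)}{\sqrt n},\qquad|T_n|\le c\,(1+|X_n|+|Y_n|). \tag{16}
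$$

By the multinomial central limit theorem, $g\cdot X_n$ tends in distribution to $\mathcal N(0,\sigma^2)$. Moreover $\sup_n\mathbb E|X_n|^2<\infty$.

Consider any sequence of data sets along which $X_n$ is bounded. The Gamma representation of the Dirichlet and the central limit theorem show that, given the data, $g\cdot Y_n$ tends in distribution to $\mathcal N(0,\sigma^2)$.

A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy at most $1/(4(a+b+1))$ (Marchal and Arbel, 2017). By Hölder's inequality, $\mathbb E[e^{s|Y_n|}\mid N]$ is therefore bounded for each $s$, uniformly in $n$ and the data. Together with (16), this gives convergence of the conditional Laplace transform:

$$
\sqrt n\,(L_z[U_\pi]-V(p))=-\frac1\zeta\log\mathbb E[e^{-\zeta T_n}\mid N]=g\cdot X_n-\frac{\zeta\sigma^2}2+o_P(1).
$$

The same bounds show that the left side is at most $c'(1+|X_n|)$ in absolute value. It is thus uniformly integrable, and its mean converges.

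*(ii).* For large $n$, define a nearby world by

$$
p'_j(x)=p_j(x)\Big(1-\frac{\zeta\,\big(g_j(x)-p_j\cdot g_j\big)}{\mu_j\sqrt n}\Big),
$$

and let $P'$ be the law of its counts. Taylor expansion gives

$$
\sqrt n\,\big(V(p)-V(p')\big)\to\zeta\sigma^2,\qquad\mathrm{KL}(P\Vert P')\to\frac{\zeta^2\sigma^2}2,\qquad D_{1/2}(P\Vert P')\to\frac{\zeta^2\sigma^2}4.
$$

Apply (9) with $h=e^{z(L'-V(p'))}$, and use the assumed inequality in the world $p'$. This gives $z\,\mathbb E[L'-V(p')]\le\mathrm{KL}(P\Vert P')$. Hence

$$
\sqrt n\;\mathbb E[V(p)-L']\ \ge\ \sqrt n\,\big(V(p)-V(p')\big)-\frac{\mathrm{KL}(P\Vert P')}\zeta\ \longrightarrow\ \frac{\zeta\sigma^2}2.
$$

*(iii).* Take $Q=P'$. By the limits used in (i), the statistic $\sqrt n\,g\cdot(\omega-p)$ tends in distribution to $\mathcal N(0,2\sigma^2)$ under $\bar P$. Under $\bar Q$ it tends to $\mathcal N(-\zeta\sigma^2,2\sigma^2)$. Data processing and lower semicontinuity of the divergence give

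$$
\liminf_{n\to\infty}\mathrm{KL}(\bar P\Vert\bar Q)\ \ge\ \frac{(\zeta\sigma^2)^2}{4\sigma^2}=\frac{\zeta^2\sigma^2}4=\lim_{n\to\infty}D_{1/2}(P\Vert Q).
$$

The ratio of the two sides of (3) therefore tends to one. ∎
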